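\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\fhat}{\widehat f}

\title{Optimal Time--Space Tradeoffs for Segmented Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In segmented regression, one estimates a function with $k$ linear pieces from $n$ noisy samples. Acharya, Diakonikolas, Li, and Schmidt contrasted a quadratic-time estimator, whose mean-squared error is about $k/n$, with a nearly-linear time estimator, whose error is about $\sqrt{k/n}$. We show that such a tradeoff is unavoidable once memory is counted, and we determine it. For unsorted data in fixed dimension, the best error achievable in time $T$ and working memory $S$ is
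\[
\frac kn+\frac{k}{\sqrt{TS}}
\]
up to logarithmic factors. With memory comparable to the size of the output, $\sqrt{k/n}$ is therefore the optimal rate in nearly-linear time, and the minimax rate takes time $n^2/k$.

The lower bound is unconditional, allows random access to the samples, and already holds for step functions with three pieces. The matching algorithm uses only sequential passes, works for every design, does not need the noise variance, and tolerates model misspecification.
\end{abstract}

\section{Introduction}

A function that follows a separate linear law on each of $k$ unknown intervals is one of the simplest nonlinear models in statistics. Estimating it from $n$ noisy samples is called \emph{segmented regression}. The problem underlies the analysis of structural breaks \cite{BP98} and is the one-variable case of fitting a regression tree. For constant dimension and noise level, its minimax mean-squared error is $k/n$ up to logarithmic factors. Dynamic programming attains this error in time quadratic in $n$.

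Acharya, Diakonikolas, Li, and Schmidt \cite{ADLS16} proposed to trade accuracy for speed. Their greedy merging algorithm runs in nearly-linear time and has error about $\sqrt{k/n}$. Given enough samples, it reaches error $\eta$ in time about $k/\eta^2$, sooner than the dynamic program does. Their work leaves a basic question open: \emph{does limited computation actually force a loss of statistical efficiency in this problem, and if so, how large is the loss?}

Running time alone forces at most a logarithmic loss, as dyadic partitioning methods show \cite{Don97,CG21}. But all of these algorithms work on data arranged along the partition coordinate. Otherwise the data must first be sorted, and fast sorting needs a workspace comparable to the dataset. For the large datasets that motivate fast algorithms, such a workspace may be unavailable, and a table can be stored in the order of only one of its columns.

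We answer the question for time and memory together. Up to logarithmic factors, error $\eta$ is achievable in time $T\gtrsim n$ and space $S\gtrsim k$ if and only if
\[
n\gtrsim k/\eta\qquad\text{and}\qquad TS\gtrsim k^2/\eta^2 .
\]
At $S\approx k$, the second condition gives both the rate $\sqrt{k/n}$ and the running time $k/\eta^2$ of \cite{ADLS16}. Greedy merging obtains these bounds with memory linear in $n$. We obtain them with memory nearly linear in $k$, and we prove that at this memory they cannot be improved.

\section{Preliminaries}

The input is a table of $n$ \emph{records} $(u_i,x_i,y_i)$ in arbitrary order. The \emph{positions} $u_i\in\R$ are distinct, the features $x_i$ lie in $\R^d$, and the labels are
\[
y_i=f(u_i,x_i)+\epsilon_i .
\]
The $\epsilon_i$ are i.i.d., centered, and sub-Gaussian with variance proxy $\sigma^2$. Their variance is $s^2\le\sigma^2$. In \cite{ADLS16} the position is one of the coordinates of $x_i$; we do not require this. We assume $kd\le n$.

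\begin{definition}
A function $g$ is \emph{$k$-piecewise linear} if $\R$ can be partitioned into at most $k$ intervals $I_j$, with vectors $\theta_j\in\R^d$, so that $g(u,x)=\langle\theta_j,x\rangle$ for $u\in I_j$. It is \emph{flat} on a set of records whose positions lie in one $I_j$. When $d=1$ and all $x_i=1$, we call $g$ a \emph{step function} with $k$ pieces.
\end{definition}

We identify a function with its vector of values on the records. Then $\MSE(\fhat)=\frac1n\|\fhat-f\|^2$, and $\OPT_k$ is the smallest MSE of a $k$-piecewise linear function. We put $\Lambda=\lceil\log_2n\rceil$. A tilde hides powers of $\log n$.

\begin{definition}\label{def:model}
An \emph{algorithm with time $T$ and space $S$} has a free random seed and a state of $S$ bits, and takes $T$ steps. In each step, the seed, the step number, and the state select two records. The next state is an arbitrary measurable function of all of these, including the contents of the two records. The final state may name up to $S$ records, for instance as breakpoints. The prediction $\fhat_i$ is any function of the seed, the final state, the positions of the named records, and $(i,u_i,x_i)$.

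The algorithm is \emph{comparison-based} if a step uses the two positions only by comparing them. It is \emph{sequential} if it reads one record per step, cycling through the table in order.
\end{definition}

This is the usual branching program model with a read-only input. The output need not be piecewise linear. Our algorithm is an ordinary efficient program and does not use the freedom to compute arbitrary functions. For general features we analyze it in real arithmetic, as in \cite{ADLS16}, and count its memory in words. For step functions, words of $O(\log n)$ bits suffice.

\subsection{Our Contributions}

Our first result is an algorithm for essentially every budget of time and memory.

\begin{theorem}[informal statement of Theorems \ref{thm:time} and \ref{thm:error}]\label{thm:inf-upper}
Let $T\ge n\polylog n$ and $S\ge kd^2\polylog n$. The algorithm \textsc{ScanAndSplit} makes at most $T/n$ passes, stores at most $S$ words, and performs $\widetilde O(T+nd^2)$ operations. For every design and every $f$, it returns a function $\fhat$ with $O(k\log n)$ linear pieces such that, with probability $0.99$,
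\[
\MSE(\fhat)\le O(\OPT_k)+\widetilde O\left(\sigma^2\frac{kd}{n}+\sigma^2\frac{kd}{\sqrt{TS}}\right).
\]
It needs neither $s$ nor $\sigma$.
\end{theorem}

The algorithm divides the data, by position, into as many blocks as it can afford to examine. Structure wider than a block is found by measuring how much a split improves the least squares fit. A jump hidden inside a block is found through the block's residual error, which reveals the jump without locating it. Only the few blocks with the largest residual errors are examined further.

Our main result is that no algorithm does better in fixed dimension.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all large $n$. Let $3\le k\le n$, $T\ge n$, and $S\ge k+\log_2n$, and let the noise be $\mathcal N(0,\sigma^2)$. For every algorithm with time $T$ and space $S$, there are positions $u_1,\dots,u_n$ and a step function $f$ with $k$ pieces and values in $[0,\sigma]$ such that
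\[
\E\,\MSE(\fhat)\ \ge\ c\,\sigma^2\left(\frac kn+\frac{k}{\sqrt{TS}\,\log^4n}\right).
\]
If the algorithm is sequential or comparison-based, the bound holds with positions drawn independently and uniformly from $[0,1]$.
\end{theorem}

\begin{corollary}\label{cor:tight}
Let $3\le k\le n$, $T\ge n\polylog n$, and $S\ge k\polylog n$. For step functions with $k$ pieces and values in $[0,\sigma]$, under $\mathcal N(0,\sigma^2)$ noise, the optimal worst-case expected MSE in time $T$ and space $S$ is
\[
\widetilde\Theta\left(\sigma^2\frac kn+\sigma^2\frac k{\sqrt{TS}}\right).
\]
\end{corollary}

For example, a step function with three pieces has only five parameters. Yet with polylogarithmic memory, estimating it at the minimax rate takes time $\widetilde\Omega(n^2)$, and nearly-linear time gives error $\widetilde\Omega(1/\sqrt n)$. The sequential case covers any model trained by gradient steps over the data in a fixed order. To reach the minimax rate, the number of epochs times the number of bits of training state must be $\widetilde\Omega(n)$.

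The hard functions consist of about $k/2$ spikes of width about $1/\sqrt{TS}$. We show that a comparison-based algorithm learns about the spikes only to the extent that it compares records with nearby positions. We also show that only $\widetilde O(TSw)$ records are ever compared with a record at distance at most $w$. These two estimates balance at every scale $w$. A Ramsey argument then removes the restriction to comparisons.

The results have three limitations. The upper and lower bounds differ by a factor $d$ when the dimension grows. For algorithms that are neither sequential nor comparison-based, our hard positions are very large integers, and we claim nothing for positions with few bits. Finally, the tradeoff concerns unsorted data: on a sorted table our algorithm can examine all blocks in one pass, and the second term disappears.

\subsection{Comparison to prior work}

\paragraph{Segmented regression.}
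The algorithms of \cite{BP98,ADLS16,Don97,CG21}, and the multidimensional merging algorithm of \cite{DLV20}, use at least linear memory on unsorted data. We borrow from \cite{ADLS16} the idea of ranking intervals of similar length by residual error, which avoids estimating the variance. Greedy splitting of a dyadic tree was used for density estimation in \cite{DLS18}, and the orthogonal decomposition along a tree appears in \cite{Don97}. Our algorithm uses the residual error only below a scale set by the budget, which produces the term $k/\sqrt{TS}$.

\paragraph{Learning with bounded memory.}
Memory--sample tradeoffs are known for parities \cite{Raz16}, for linear regression \cite{SSV19}, and for other high-dimensional models \cite{BBS22}. In one dimension, Quan and Lin \cite{QL22} determine the memory needed for one-pass estimation of smooth functions, which is essentially the size of the estimate. Ta and Vu \cite{TV26} prove one-pass bounds for approximating the best single split of a worst-case stream. All of these concern streams. We know of no earlier time--space lower bound for a regression rate that allows random access to the samples.

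Our sequential bound is a warm-up, and its mechanism is known. After binning it becomes a sparse mean estimation problem, for which communication and memory bounds were developed in \cite{Sha14,BGMNW16,DS18}. The needle problem \cite{LZ23} has a similar tradeoff. We include a short direct proof.

\paragraph{Time--space tradeoffs.}
Cutting a computation into segments and taking a union bound over their starting states is the method of Borodin and Cook \cite{BC82}. Comparisons of adjacent elements were used as a measure of progress in \cite{BFMUW87}. Yao \cite{Yao94} bounded this measure by a recursion over time scales that loses a factor $2^{O(\sqrt{\log n})}$. Section \ref{sec:close} follows his scheme. We prove a version that has polylogarithmic loss, covers all distances, and allows the non-uniform inputs that arise after conditioning on labels. A further argument is needed for estimation, since an estimator, unlike a sorting algorithm, is not forced to make any particular comparison. The use of Ramsey's theorem to reduce general queries to comparisons follows \cite{MSM85}.

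\subsection{Mathematical Preliminaries}

\paragraph{Least squares on intervals.}
Here and in Section \ref{sec:alg}, we index vectors by the ranks of the positions. For an interval $I\subseteq[n]$, let $v^I$ be $v$ with its entries outside $I$ set to zero. Let $V_I$ be the space of vectors that are linear in the features on $I$ and zero elsewhere, and let $P_I$ be the orthogonal projection onto $V_I$. Put $\err_v(I)=\|v^I-P_Iv\|^2$.

\begin{lemma}\label{lem:noise}
Let $\lambda=C\sigma^2(d+\log(n/\delta))$ for a large constant $C$. With probability $1-\delta$, every interval $I$ satisfies
\[
\|P_I\epsilon\|^2\le\lambda,\qquad
\langle\epsilon,f^I-P_If\rangle^2\le\lambda\,\err_f(I),\qquad
\bigl|\|\epsilon^I\|^2-s^2|I|\bigr|\le\lambda+C\sigma^2\sqrt{|I|\log(n/\delta)}.
\]
\end{lemma}
\begin{proof}
For fixed $I$, the first two inequalities are the tail bound for projections of a sub-Gaussian vector \cite{HKZ12}, in rank at most $d$ and rank one. The third is Bernstein's inequality \cite[Proposition 5.16]{Ver12}. Take a union bound over the intervals.
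\end{proof}

\paragraph{Divergences.}
We use the chain rule and data processing for $\KL$ divergence, the bound $\KL\le\chi^2$, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\KL/2}$. We also use Hoeffding's lemma: a centered variable $W$ with range of length one satisfies $\E e^{\theta W}\le e^{\theta^2/8}$.

\paragraph{Symmetric arrays.}
A random array $(\Phi_J)$, indexed by the finite sets $J\subseteq\mathbb N$, is \emph{contractable} if $(\Phi_{z(J)})_J$ has the same law for every strictly increasing $z:\mathbb N\to\mathbb N$. The following theorem of Kallenberg is needed only in Section \ref{sec:general}.

\begin{fact}[{\cite[Theorem 7.15]{Kal05}}]\label{fact:kal}
A contractable array with values in a countable set has the same law as $\bigl(F_{|J|}((\xi_I)_{I\subseteq J})\bigr)_J$ for some measurable functions $F_0,F_1,\dots$ and i.i.d.\ uniform variables $\xi_I\in[0,1]$. The arguments of $F_{|J|}$ are arranged using the increasing enumeration of $J$.
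\end{fact}

\section{A small-space splitting algorithm}\label{sec:alg}

\subsection{The algorithm}

We use the balanced binary tree on the ranks. Its nodes at depth $\ell\le\Lambda$ are the integer intervals $(\lfloor(a-1)n2^{-\ell}\rfloor,\lfloor an2^{-\ell}\rfloor]$ for $1\le a\le2^\ell$. Their sizes are within one of $n2^{-\ell}$, and a node at depth $\Lambda$ contains at most one record. For a node $I$ with children $I'$ and $I''$, we have $V_I\subseteq V_{I'}\oplus V_{I''}$. Hence $Q_I=P_{I'}+P_{I''}-P_I$ is an orthogonal projection, and we define
\[
\gain_v(I)=\|Q_Iv\|^2=\err_v(I)-\err_v(I')-\err_v(I'').
\]
Algorithm \ref{alg:scan} takes a parameter $m=2^{\ell_0}\le n/d$. The $m$ nodes at depth $\ell_0$ are called \emph{blocks}. If fewer than $2k$ nodes are available in a marking step, all of them are marked.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Function{ScanAndSplit}{$k,m$}
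\For{$\ell=0,\dots,\ell_0-1$}\Comment{Scan.}
\State Mark the $2k$ nodes at depth $\ell$ with the largest $\gain_y$.
\EndFor
\State Let $\mathcal C_{\ell_0}$ be the set of all blocks.
\For{$\ell=\ell_0,\dots,\Lambda-1$}\Comment{Split.}
\State Mark the $2k$ nodes of $\mathcal C_\ell$ with the largest $\err_y$.
\State Let $\mathcal C_{\ell+1}$ be the set of their children.
\EndFor
\State Cut $[n]$ at both ends of every marked node and between its two children.
\State \textbf{return} the least squares fit on each resulting interval.
\EndFunction
\end{algorithmic}
\caption{Segmented regression in small space.}\label{alg:scan}
\end{algorithm}

\subsection{Runtime and memory of \textsc{ScanAndSplit}}

\begin{theorem}\label{thm:time}
The output has at most $6k\Lambda+1$ pieces. For every $b\ge k\Lambda$, it can be computed with probability $1-\delta$ using $O(bd^2)$ words and $O((m/b+\log n)\log(n/\delta))$ passes. The work is $O(n\log n)$ per pass, plus $O(nd^2\log n)$ in total. Positions are used only in comparisons.
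\end{theorem}
\begin{proof}
At most $2k\Lambda$ nodes are marked, and each causes three cuts.

We can find the records of any $O(b)$ prescribed ranks by running randomized selection for all of them at once. Each unresolved rank lies in a bracket between two records of known rank, with sentinels at the ends. Distinct brackets have disjoint interiors, so a record can be assigned to its bracket by binary search. One pass draws a uniform pivot inside each bracket. A second pass counts the records below the pivot, which gives its rank. The expected size of the bracket around a given rank shrinks by a factor $3/4$ in each round. Thus $O(\log(n/\delta))$ passes per call suffice for all calls to succeed with probability $1-\delta$.

Once the endpoints of $O(b)$ disjoint intervals are known, one more pass accumulates the Gram matrix of the vectors $(x_i,y_i)$ on each interval. This matrix determines the least squares fit and its error in time $O(d^3)$.

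We process the blocks from left to right, $b$ at a time. The Gram matrix of a node is the sum of those of its children. A stack with one matrix per depth therefore yields the errors and gains of all nodes up to depth $\ell_0$. One heap per depth retains the $2k$ best nodes. Each deeper level has at most $4k$ candidates and needs one further selection call, as does the final fit. In total there are $O(m/b+\log n)$ calls. Each record is added to $O(\log n)$ Gram matrices, and we solve $O(m+k\log n)$ least squares problems. Since $k,m\le n/d$, this costs $O(nd^2\log n)$.
\end{proof}

\subsection{Analysis of \textsc{ScanAndSplit}}

\begin{theorem}\label{thm:error}
For every $f$, with probability $1-\delta$,
\[
\MSE(\fhat)\le36\,\OPT_k+O\left(\sigma^2\frac{k(d+\log(n/\delta))\log n}{n}+\sigma^2k\sqrt{\frac{\log(n/\delta)}{nm}}\right).
\]
\end{theorem}
\begin{proof}
Assume the event of Lemma \ref{lem:noise}. Write $f=f^*+\zeta$, where $f^*$ is $k$-piecewise linear and $\|\zeta\|^2=n\,\OPT_k$. Flatness refers to $f^*$. Any family of disjoint nodes contains fewer than $k$ non-flat nodes. On a flat node, $\gain_{f^*}$ and $\err_{f^*}$ vanish.

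Consider the subtree whose internal nodes are the nodes of depth less than $\ell_0$ together with the marked nodes. Its leaves are the unmarked members of the sets $\mathcal C_\ell$. Every vector $v$ decomposes as
\begin{equation}\label{eq:decomp}
v=P_{[n]}v+\sum_{I\text{ internal}}Q_Iv+\sum_{J\text{ leaf}}(v^J-P_Jv).
\end{equation}
The terms are orthogonal, because splitting nodes one at a time gives an increasing chain of subspaces whose successive projections differ by the $Q_I$. Our estimate is the projection of $y$ onto a space $\mathcal V$ that contains $V_{[n]}$ and the range of $Q_I$ for every marked $I$. Therefore
\begin{equation}\label{eq:bias}
\dist(f^*,\mathcal V)^2\le\sum_{\substack{I\text{ unmarked}\\ \mathrm{depth}(I)<\ell_0}}\gain_{f^*}(I)+\sum_{J\text{ leaf}}\err_{f^*}(J).
\end{equation}

\emph{The first sum.} Fix $\ell<\ell_0$, and let $G_\ell$ be the sum of $\gain_\zeta$ over the nodes at depth $\ell$. By \eqref{eq:decomp}, $\sum_\ell G_\ell\le\|\zeta\|^2$. Every node has $\gain_\epsilon\le2\lambda$. If a node $I$ at depth $\ell$ is unmarked, then at least $k$ flat nodes at that depth are marked. One of them, $M$, has $\gain_\zeta(M)\le G_\ell/k$. Hence
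\[
\gain_y(I)\le\gain_y(M)\le2G_\ell/k+4\lambda .
\]
Moreover $\gain_{f^*}\le3(\gain_y+\gain_\zeta+\gain_\epsilon)$. The unmarked non-flat nodes at depth $\ell$ thus contribute at most $9G_\ell+18k\lambda$. So the first sum is at most $9\|\zeta\|^2+18k\Lambda\lambda$.

\emph{The second sum.} For any node $J$ at depth $\ell\ge\ell_0$,
\[
\err_y(J)=\err_f(J)+2\langle\epsilon,f^J-P_Jf\rangle+\|\epsilon^J\|^2-\|P_J\epsilon\|^2 .
\]
Since $|J|\le2n/m$, Lemma \ref{lem:noise} gives
\begin{equation}\label{eq:resid}
\tfrac12\err_f(J)-\tau\ \le\ \err_y(J)-s^2n2^{-\ell}\ \le\ \tfrac32\err_f(J)+\tau,
\end{equation}
where $\tau=O\bigl(\lambda+\sigma^2\sqrt{(n/m)\log(n/\delta)}\bigr)$. Now let $J$ be a non-flat leaf. It has at least two records, so its depth is less than $\Lambda$. At least $k$ flat nodes of the same depth were marked in preference to $J$. One of them, $M$, has $\err_f(M)=\err_\zeta(M)\le\|\zeta\|^2/k$. Apply \eqref{eq:resid} to $J$ and to $M$, and use $\err_y(J)\le\err_y(M)$. The unknown variance cancels, leaving
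\[
\err_f(J)\le3\|\zeta\|^2/k+4\tau .
\]
The leaves are disjoint, so fewer than $k$ of them are non-flat. Since $\err_{f^*}(J)\le2\err_f(J)+2\|\zeta^J\|^2$, the second sum is at most $8\|\zeta\|^2+8k\tau$.

Finally, the projection of $\epsilon$ onto $\mathcal V$ has squared norm at most $(6k\Lambda+1)\lambda$. Thus
\[
\|\fhat-f\|^2\le2\|\zeta\|^2+2\,\dist(f^*,\mathcal V)^2+(6k\Lambda+1)\lambda\le36\|\zeta\|^2+O(k\Lambda\lambda+k\tau).\qedhere
\]
\end{proof}

To obtain Theorem \ref{thm:inf-upper}, take $b=\Theta(S/d^2)$, and let $m$ be the largest power of two not exceeding $\min\{n/d,\ Tb/(n\polylog n)\}$.

For the upper bound in Corollary \ref{cor:tight}, scale so that $\sigma=1$ and take $\delta=1/n$. Round the labels to multiples of $1/n$ in $[-n,n]$. Except with negligible probability, this changes $\epsilon$ by a vector of norm at most $n^{-1/2}$, which preserves Lemma \ref{lem:noise} with a larger $C$. Store pivots and breakpoints as record numbers. Every word then has $O(\log n)$ bits, and each comparison is one step of Definition \ref{def:model}. Clipping the output to $[0,1]$ turns the high-probability bound into a bound in expectation.

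\section{A lower bound for sequential algorithms}

We now turn to Theorem \ref{thm:lower}, with $\sigma=1$ and $n$ large. This section constructs the hard instances for all three kinds of algorithm and then treats the sequential case.

\subsection{Hidden spikes}

The term $k/n$ is the classical minimax bound. It holds for uniform positions even when the pieces are known: give $k$ equal intervals independent values in $\{0,\sqrt{k/n}\}$. It remains to prove the second term. We may assume $\Lambda\sqrt{TS}\le n/2$, since otherwise the first term dominates. Let $N$ be the power of two in $[\Lambda\sqrt{TS},2\Lambda\sqrt{TS})$. Then
\begin{equation}\label{eq:params}
2k\le2S\le N\le n\le T\le n^2,\qquad TS\le N^2/\Lambda^2 .
\end{equation}
For a small absolute constant $c_0\le1/4$, set
\[
\alpha=c_0/\Lambda,\qquad h=\alpha/(16\sqrt{\ln n}),\qquad q=\lfloor(k-1)/2\rfloor\ge k/4 .
\]
Divide $[0,1]$ into $N$ equal \emph{bins}. For $\omega\subseteq[N]$, let $1_\omega$ be the indicator of the union of the bins in $\omega$, and put $f_\omega=h1_\omega$. If $|\omega|\le q$, then $f_\omega$ has at most $k$ pieces. We write $\omega+j$ for $\omega\cup\{j\}$.

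It is convenient to make the likelihood ratios bounded. Let $\nu_0$ and $\nu_h$ be the unit-variance Gaussians with means $0$ and $h$, and let $K=[-4\sqrt{\ln n},4\sqrt{\ln n}]$. Define $\phi=0$ outside $K$, and
\[
1+\phi(y)=e^{hy-h^2/2}\,\nu_0(K)/\nu_h(K)\qquad(y\in K).
\]
Then $\int\phi\,d\nu_0=0$ and $|\phi|\le\alpha$. The measures $(1+\phi)\nu_0$ and $\nu_h$ have the same conditional law on $K$, so their total variation distance is at most $\nu_0(K^c)+\nu_h(K^c)\le n^{-3}$.

Let $\mathbb P_\omega$ be the law of $n$ independent records, each with density $1+\phi(y)1_\omega(u)$ with respect to $du\,d\nu_0(y)$. It is within total variation distance $n^{-2}$ of the Gaussian model with uniform positions and regression function $f_\omega$.

We fix the algorithm's seed and clip its predictions to $[0,h]$, which can only reduce its error. Let $R$ be a uniformly random set of $N$ record numbers, independent of the data. A \emph{transcript} is a function $Z$ of the data and $R$ that determines $R$ and the pairs $(u_i,\fhat_i)$ for $i\in R$. Write $Z_\omega$ for its law under $\mathbb P_\omega$, and define
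\[
D(\omega)=\sum_{j\notin\omega}\KL(Z_\omega\,\|\,Z_{\omega+j}).
\]

\begin{lemma}\label{lem:test}
Suppose that for every seed there is a transcript with $D(\omega)\le N/64$ whenever $|\omega|=q-1$. Then for some $\omega$ with $|\omega|\le q$, the algorithm has expected MSE $\Omega\bigl(k/(\sqrt{TS}\log^4n)\bigr)$ on $f_\omega$ in the Gaussian model with uniform positions.
\end{lemma}
\begin{proof}
Fix the seed. Let $A_j$ and $B_j$ be the sums of $\fhat_i^{\,2}$ and of $(\fhat_i-h)^2$, respectively, over the records of $R$ in bin $j$. Both are functions of $Z$. With probability $1-(1-1/N)^N>5/8$, the bin contains a record of $R$, and then $A_j+B_j\ge h^2/2$. Integrating against the minimum of the two laws gives
\[
\E_\omega A_j+\E_{\omega+j}B_j\ \ge\ \frac{h^2}2\left(\frac58-\mathrm{TV}(Z_\omega,Z_{\omega+j})\right).
\]
Average over a uniform $\omega$ of size $q-1$ and a uniform $j\notin\omega$. There are at least $N/2$ choices of $j$, so the average divergence is at most $1/32$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/8$. The two averaged expectations therefore satisfy $\overline A+\overline B\ge h^2/4$.

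Let $\Risk_r$ be the average of $\E_\omega\MSE(\fhat)$ over sets $\omega$ of size $r$. The expected squared error summed over $R$ is $N$ times the expected MSE. Hence $N\,\Risk_{q-1}\ge(N-q+1)\overline A\ge q\overline A$ and $N\,\Risk_q\ge q\overline B$. It follows that
\[
\Risk_{q-1}+\Risk_q\ge\frac{qh^2}{4N}.
\]
This inequality survives averaging over the seed. Passing to the Gaussian model changes each risk by at most $h^2/n^2$. The claim follows from $h^2=\Theta(\Lambda^{-3})$ and $N<2\Lambda\sqrt{TS}$.
\end{proof}

\subsection{Analysis of sequential algorithms}

\begin{lemma}\label{lem:seq}
Every sequential algorithm satisfies the hypothesis of Lemma \ref{lem:test}.
\end{lemma}
\begin{proof}
Cut the table into at most $2n/N$ \emph{chunks} of at most $N$ consecutive records, and complete the last pass with idle steps. Let $\Pi$ list the states at the end of every chunk in every pass. There are at most $2T/n$ passes, so $\Pi$ has at most $4TS/N$ bits. Take $Z=(u,R,\Pi)$, where $u$ is the vector of all positions. Since $u$ has the same law under every $\mathbb P_\omega$, we may condition on it and average afterwards.

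The probability that some chunk has more than $\Lambda$ records in some bin is at most $2n/\Lambda!\le1/n$. For such $u$, data processing bounds the sum of the divergences by $n\,\KL(\nu_0\|(1+\phi)\nu_0)\le n$. These $u$ contribute at most $1$ to $D(\omega)$.

Fix any other $u$. For a chunk $r$ and a bin $j\notin\omega$, let $1+W_{rj}$ be the product of $1+\phi(y_i)$ over the records of chunk $r$ in bin $j$. Under $\mathbb P_\omega$, the $W_{rj}$ are independent and centered. Also $|W_{rj}|\le1/2$, because $\alpha\Lambda\le1/4$. Put $\mu_{rj}(\pi)=\E_\omega[W_{rj}\mid\Pi=\pi]$.

The event $\Pi=\pi$ imposes a separate condition on the labels of each chunk, and the chunks are independent. Consequently
\[
\frac{\mathbb P_{\omega+j}(\Pi=\pi)}{\mathbb P_\omega(\Pi=\pi)}=\prod_r(1+\mu_{rj}(\pi)).
\]
We have $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$, and $\E_\omega\mu_{rj}(\Pi)=0$. So the sum of the divergences is at most $\E_\omega\|\mu(\Pi)\|^2$. For $\mu=\mu(\pi)$, Jensen's inequality and Hoeffding's lemma give
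\[
e^{4\|\mu\|^2}\le\E_\omega\bigl[e^{4\langle\mu,W\rangle}\mid\Pi=\pi\bigr]\le\frac{e^{2\|\mu\|^2}}{\mathbb P_\omega(\Pi=\pi)} .
\]
Thus $\E_\omega\|\mu(\Pi)\|^2$ is at most half the entropy of $\Pi$. By \eqref{eq:params}, $D(\omega)\le2TS/N+1\le N/64$.
\end{proof}

\section{A lower bound with random access}

Random access destroys the product structure used in Lemma \ref{lem:seq}. In its place we bound the number of comparisons between nearby records, and then show that this number controls the divergence.

\subsection{Close comparisons are rare}\label{sec:close}

In this subsection, the positions $u_i\in[0,1]$ are independent, with densities $p_i$ that satisfy $\int p_i^2\le1+\kappa$. For a sequence of comparisons, let $X(w)$ be the number of records $i$ that are compared with some $i'$ satisfying $0<u_{i'}-u_i\le w$.

A short computation sees too few records to distinguish distance $w$ from distance $2w$. Only about half of its comparisons at the larger distance can therefore be at the smaller one.

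\begin{lemma}\label{lem:half}
Consider a comparison decision tree of depth at most $t$. Let $w\ge1/n$ and $tw\le1/(8\Lambda)$, and put $\beta=\frac12(1+1/\Lambda)$. For every $z>0$,
\[
\Pr\bigl[X(w)>\beta X(2w)+16\Lambda z\bigr]\le n^{1/4}e^{\kappa t-z/2}.
\]
\end{lemma}
\begin{proof}
\emph{Passing to independent gaps.} Suppose first that the positions are uniform. Condition on the leaf reached and on the relative order of the $v\le2t$ records compared on the way to it. We may assume $v\ge2$. The order of these records implies that the leaf is reached. Their positions are therefore the order statistics of $v$ uniform variables, and the gaps $g_1,\dots,g_{v-1}$ between them have joint density $v!\,(1-\sum_ag_a)_+$. Its ratio to the density of independent exponential variables of rate $v$ is at most
\[
\frac{v!}{v^{v-1}}\max_{0\le x\le1}(1-x)e^{vx}=\frac{v!\,e^{v-1}}{v^v}\le\sqrt v\le\sqrt n .
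\]
We will bound the probability by $e^{-z}$ for independent exponential gaps.

Number the $v$ records in increasing order. If record $a$ is compared with a larger record, let $a+\ell_a$ be the smallest such record. Our conditioning fixes the numbers $\ell_a$. Put
\[
\Gamma_a=g_a+\dots+g_{a+\ell_a-1},\qquad W_a=\mathbf 1[\Gamma_a\le w]-\beta\,\mathbf 1[\Gamma_a\le2w].
\]
Then $X(w)-\beta X(2w)=\sum_aW_a$.

\emph{A single term.} The density of $\Gamma_a$ is proportional to $x^{\ell_a-1}e^{-vx}$. Substituting $2x$ for $x$, and using $vw\le1/(4\Lambda)$, gives
\[
\rho_a:=\Pr[\Gamma_a\le w\mid\Gamma_a\le2w]\le2^{-\ell_a}e^{vw}\le2^{-\ell_a}\left(1+\frac1{2\Lambda}\right).
\]
We have $\E e^{\theta W_a}\le1$ whenever $1-\rho_a+\rho_ae^\theta\le e^{\beta\theta}$. This holds in the following two cases.
\begin{enumerate}
\item[(i)] If $\ell_a=1$ and $0\le\theta\le2/\Lambda$, then Hoeffding's lemma bounds the left side by $e^{\rho_a\theta+\theta^2/8}$, and $\beta-\rho_a\ge1/(4\Lambda)\ge\theta/8$.
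\item[(ii)] If $\ell_a\ge2$ and $0\le\theta\le\ell_a/4$, then $\rho_ae^\theta\le(e^{1/4}/2)^2(1+1/(2\Lambda))\le1/2$. The left side is at most $1+\rho_a\theta e^\theta\le e^{\theta/2}$.
\end{enumerate}

\emph{Combining the terms.} Put the indices with $\ell_a=1$ in one class, of weight $1/2$. For each $1\le r<\Lambda$, divide the indices with $2^r\le\ell_a<2^{r+1}$ into classes according to $a\bmod2^{r+1}$, and give each of these classes weight $2^{-r-2}/\Lambda$. The weights sum to at most one. Within a class, the sums $\Gamma_a$ use disjoint sets of gaps and are independent.

For a class $\mathcal A$ of weight $\gamma$, let $\theta=1/(16\Lambda\gamma)$. This equals $1/(8\Lambda)$ for the first class and $2^r/4$ for the others. By (i) and (ii), $\E\exp(\theta\sum_{a\in\mathcal A}W_a)\le1$. Give any unused weight to an empty class. Convexity of the exponential now yields
\[
\E\exp\Bigl(\frac1{16\Lambda}\sum_aW_a\Bigr)\le1 .
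\]
Markov's inequality gives the bound $e^{-z}$ for exponential gaps, and hence $\sqrt n\,e^{-z}$ for uniform positions.

\emph{General densities.} Reveal each position when the tree first uses it. The event in question depends only on the revealed positions. Their likelihood ratio $L$ against the uniform law is a product of at most $2t$ factors $p_i(u_i)$. Under the uniform law, each factor has conditional second moment at most $1+\kappa$, so $\E L^2\le e^{2\kappa t}$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

Halving the distance halves the count, and doubling the time at most doubles it. We can therefore do both repeatedly with almost no loss.

\begin{lemma}\label{lem:close}
Consider a deterministic algorithm on the positions that takes $T$ comparison steps and has space $S$, where $n\le T\le n^2$ and $S\ge\log_2n$. Let $w\ge1/n$ and $\kappa\le Sw$. The expected number of records that are compared with another record at distance at most $w$ is $O(TSw\Lambda^3)$.
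\end{lemma}
\begin{proof}
By reflection, it suffices to bound $\E X(w)$. If $w>1/(8\Lambda)$, use $X(w)\le T$. Otherwise let $t=2^J$ be the largest power of two with $tw\le1/(8\Lambda)$. Then $t\le n$. Pad the computation to a multiple of $t$ steps, which is at most $2T$.

For $0\le j\le J$, divide time into \emph{level-$j$ segments} of $2^j$ steps, and put $w_j=2^{J-j}w$. A segment run from a fixed state is a decision tree. Apply Lemma \ref{lem:half}, at distance $w_j$, to every segment of every level $j\ge1$ and to every starting state. There are at most $2n^22^S$ such pairs, and $\kappa2^j\le S$. For $z$ a large constant multiple of $S$, all of the resulting inequalities hold with probability $1-1/n$. They then hold in particular for the states that the algorithm actually visits.

On this event, let $M_j$ be the largest value of $X(w_j)$ over the level-$j$ segments of the actual run. The count for a segment is at most the sum of the counts for its two halves, and $2w_j=w_{j-1}$. Hence
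\[
M_0\le1,\qquad M_j\le2\beta M_{j-1}+O(\Lambda S)=(1+1/\Lambda)M_{j-1}+O(\Lambda S).
\]
Since $J\le\Lambda$, we get $M_J=O(\Lambda^2S)$. There are at most $2T/t\le32\Lambda Tw$ segments at level $J$, so $X(w)=O(TSw\Lambda^3)$. The exceptional event adds at most $1$ to the expectation.
\end{proof}

\subsection{Analysis of comparison-based algorithms}

\begin{lemma}\label{lem:comp}
Every comparison-based algorithm satisfies the hypothesis of Lemma \ref{lem:test}.
\end{lemma}
\begin{proof}
\emph{The transcript.} The first $\log_2N$ binary digits of $u_i$ specify its bin. Under every $\mathbb P_\omega$, the offsets $Nu_i\bmod1$ are uniform and independent of the bins and labels. The transcript begins with $R$, all offsets, and all labels.

We then run the algorithm. To answer a comparison, we examine the digits of both positions from the most significant one onward, and we append to the transcript any digit not yet revealed. We stop when the two positions differ. If all $\log_2N$ digits agree, the offsets decide the comparison. At the end, we reveal the remaining bin digits of the named records and of the records in $R$. This determines $(u_i,\fhat_i)$ for $i\in R$, so it is a transcript. We bound $D(\omega)$ by the chain rule.

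\emph{The labels.} Under $\mathbb P_\omega$, each label has density $1+\phi|\omega|/N$ with respect to $\nu_0$. Adding one bin changes this density by at most $\alpha/N$. The divergence is $O(\alpha^2/N^2)$ per label and bin, so the labels contribute $O(\alpha^2n/N)$ to $D(\omega)$.

\emph{One digit.} Given the labels, the positions are independent, and $u_i$ has density $p_i$ proportional to $1+\phi(y_i)1_\omega$. The revealed digits confine each position to a dyadic interval and impose no other constraint on the bins.

Suppose that digit $\ell+1$ of $u_i$ is revealed next, where $\ell<\log_2N$. Let $C$ be the current interval of $u_i$, which has length $2^{-\ell}$, and let $C'$ be its left half. The digit is zero with conditional probability
\[
\frac{\int_{C'}(1+\phi(y_i)1_\omega)}{\int_C(1+\phi(y_i)1_\omega)}\ \in\ \left[\frac14,\frac34\right].
\]
Adding a bin outside $C$ does not change this probability. Adding a bin inside $C$ changes each integral by at most $\alpha/N$, and so changes the probability by $O(\alpha2^\ell/N)$. The resulting divergence is $O(\alpha^24^\ell/N^2)$. Since $C$ contains $N2^{-\ell}$ bins, this digit contributes
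\begin{equation}\label{eq:digit}
O(\alpha^22^\ell/N)
\end{equation}
to the sum over $j$.

\emph{The number of digits.} In the chain rule, all histories are averaged under the same law $\mathbb P_\omega$. Fix the labels. The algorithm is now a deterministic comparison algorithm on the positions, and
\[
\int p_i^2\le1+\frac{\alpha^2|\omega|/N}{(1-\alpha)^2}\le1+\frac kN .
\]
Since $k\le S$, Lemma \ref{lem:close} applies at every distance $w\ge1/N$. A comparison reveals digit $\ell+1$ only if the two positions share their first $\ell$ digits, and then they are within distance $2^{-\ell}$. The final stage involves at most $N+S\le2N$ records. So the expected number of records whose digit $\ell+1$ is ever revealed is $O(TS2^{-\ell}\Lambda^3+N)$.

Combining this with \eqref{eq:digit} and \eqref{eq:params}, we obtain
\[
D(\omega)\le O(\alpha^2)\left(\frac nN+\sum_{\ell<\log_2N}\frac{2^\ell}N\bigl(TS2^{-\ell}\Lambda^3+N\bigr)\right)
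\le O(\alpha^2)\left(\frac{TS\Lambda^4}N+N\right)\le O(c_0^2N).
\]
The implied constants do not depend on $c_0$. Choosing $c_0$ small gives $D(\omega)\le N/64$.
\end{proof}

Lemmas \ref{lem:test}, \ref{lem:seq}, and \ref{lem:comp} prove Theorem \ref{thm:lower} for sequential and comparison-based algorithms.

\section{Removing the restriction to comparisons}\label{sec:general}

It remains to treat an arbitrary algorithm $\mathcal A$. We choose positions on which it learns nothing beyond their order. Ramsey's theorem alone is not enough, because $\mathcal A$ can hash the positions using its seed or the low-order digits of the labels. Fact \ref{fact:kal} lets us simulate such hashing with randomness attached to record numbers.

\begin{proof}[Proof of Theorem \ref{thm:lower} for arbitrary algorithms]
Let $\eta$ be the lower bound that Lemmas \ref{lem:test} and \ref{lem:comp} give for comparison-based algorithms. The parameters $n,k,T,S$ are fixed throughout.

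\emph{Discretization.} Clip the predictions to $[0,h]$ and round them to a grid of width $\gamma$. Replace each label by $\bar y_i+\gamma U_i$. Here $\bar y_i$ is $y_i$ clipped to $[-1/\gamma,1/\gamma]$ and rounded down to the grid, and the $U_i$ are independent uniform variables on $[0,1]$ that we add to the seed. As $\gamma\to0$, the law of the new label converges in total variation to that of $y_i$, for both possible means $0$ and $h$. For small $\gamma$, these changes therefore increase the expected MSE by at most $\eta/4$, for all positions and all $f$ with values in $\{0,h\}$. Call the new algorithm $\mathcal A'$. It sees labels from a finite set and makes predictions in a finite set.

\emph{An array that describes the algorithm.} For each finite set $J\subseteq\mathbb N$ of potential positions, we define a table $\Phi_J$ as a function of the seed. The table $\Phi_\emptyset$ lists the records selected at each step and state, and the records named by each final state. For $J\ne\emptyset$, consider every transition (a step, a state, and rounded labels) and every prediction (a final state and an index $i$) that involves the positions of exactly $|J|$ records. For each of these, and for each relative order of the records involved, $\Phi_J$ lists the outcome when they occupy the positions $J$ in that order.

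The table $\Phi_J$ takes values in a finite set that depends only on $|J|$. Suppose that $z_1<\dots<z_n$ are integers and that record $i$ has position $z_{\pi(i)}$. The predictions of $\mathcal A'$ are then a fixed function of the permutation $\pi$, the rounded labels, and the subarray $(\Phi_{z(J)})_{J\subseteq[n]}$.

\emph{A contractable limit.} For each $r$, the laws of the subarrays on $r$ integers lie in a finite-dimensional simplex. Cover this simplex by finitely many sets of total variation diameter at most $1/M$, and color each $r$-subset of $\mathbb N$ by a set containing its law. Applying Ramsey's theorem for $r=1,\dots,M$, we find $M$ integers on which any two subarrays of equal size have laws within distance $1/M$.

Let $M\to\infty$. By a diagonal argument, a subsequence of the arrays on these integers converges in its finite-dimensional laws. The limit $\Phi^*$ is contractable. In particular, there are integers $z_1<\dots<z_n$ for which $(\Phi_{z(J)})_{J\subseteq[n]}$ is within total variation distance $\eta/4$ of $(\Phi^*_J)_{J\subseteq[n]}$. Let $F_0,F_1,\dots$ represent $\Phi^*$ as in Fact \ref{fact:kal}.

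\emph{Simulation.} We define a comparison-based algorithm $\mathcal B$. Its seed consists of independent uniform variables $\xi_A$, one for each set $A\subseteq[n]$ of record numbers. It rounds the labels and imitates $\mathcal A'$, selecting records according to the table $F_0(\xi_\emptyset)$. When an outcome involves the records in $A$, it evaluates $F_{|A|}$ on $(\xi_B)_{B\subseteq A}$, arranged by the relative order of their positions, and reads the outcome from the resulting table. A transition needs at most one comparison. A prediction needs only the order of $u_i$ and the named positions. Thus $\mathcal B$ has time $T$ and space $S$.

Fix any distinct positions, with ranks $\pi(i)$. Reindexing the variables $\xi_A$ by $\pi(A)$ leaves them i.i.d. Hence $\mathcal B$ makes the predictions that $\mathcal A'$ would make if its tables had the law of $\Phi^*$.

By the lower bound for $\mathcal B$, there are a set $\omega$ and fixed distinct positions $u_i$ on which $\mathcal B$ has expected MSE at least $\eta$. Move record $i$ to position $z_{\pi(i)}$, and set $f(z_{\pi(i)})=f_\omega(u_i)$. The order is preserved, so $f$ extends to a step function with $k$ pieces. On this instance $\mathcal A'$ has expected MSE at least $3\eta/4$. Therefore $\mathcal A$ has expected MSE at least $\eta/2$.
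\end{proof}

\end{document}
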